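# One Overage Fee for Many Data Caps: Exact Optimality and a One-Half Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) typically offers several data caps but charges one common fee per unit of overage. Wang, Gao, and Huang optimized such menus for users with a private data valuation and a private network substitutability, taking the common fee as given. We ask how much profit this format gives up. We assume that the two characteristics are independent, that the MNO chooses the fee, and that users may decline to subscribe. Our benchmark is an MNO that observes substitutability, whose profit bounds that of every mechanism. For regular valuations, a common fee reaches the benchmark in all markets if and only if the valuation has a generalized Pareto tail above the monopoly price. The optimal menu then has a closed form. For arbitrary valuations with finite mean, a common fee equal to the monopoly price secures half of the benchmark. One half is tight for that fee, and no common fee guarantees more than $e/(e+1)$. Finally, for regular valuations, rollover leaves every user of the benchmark tariff at least as well off in all markets if and only if the virtual valuation is convex above the monopoly price.

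## 1 Introduction

### 1.1 Background and Motivation

A mobile data plan has three parts: a monthly cap, a subscription fee, and a fee for each unit consumed beyond the cap. Wang, Gao, and Huang [1] studied how an MNO should design a menu of such plans. Each of their users has two private characteristics. The *data valuation* $\theta$ is his utility per unit of data. The *network substitutability* $\beta$ is the fraction of his over-cap demand that he moves to other networks, such as Wi-Fi.

Their solution rests on an assumption stated in a footnote: all plans share one given overage fee $\pi$. Users can then be ranked by the single index $\theta\beta+\pi(1-\beta)$. The assumption matches practice, but it removes an obvious instrument. A user with good Wi-Fi pays little overage, so different overage fees could separate him from a user with poor Wi-Fi.

**Question 1.** *When is a common overage fee optimal among all mechanisms, and how much can it lose otherwise?*

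The simulations in [1] also show that rollover of unused data raises both the MNO's profit and the users' total payoff. An MNO that adopts rollover reprices its whole menu, however, so individual users need not gain.

**Question 2.** *Under optimal pricing, when does time flexibility benefit every user?*

### 1.2 Solutions and Contributions

We keep the payoffs and costs of [1]. We let the MNO choose the overage fee and let users decline all plans, with ties broken in the MNO's favor. We assume that $\theta$ has finite mean and is independent of $\beta$, as in [2]. The benchmark $W^*$ is the optimal profit of an MNO that observes $\beta$. Below, $p_0$ is the monopoly price of a unit of data and $\varphi$ is the virtual valuation. Shape conditions on $\varphi$ refer to valuations above $p_0$.

- *Exact Optimality of a Common Fee (Theorem 1):* For regular valuations, a common fee earns $W^*$ in every market if and only if $\varphi$ is affine. This covers uniform and exponential valuations. The optimal menu is explicit and does not depend on the distribution of $\beta$.
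- *Plan-Specific Fees (Theorem 2):* Consider regular valuations, finitely many values of $\beta$, and caps that all leave some overage. Plan-specific fees, possibly negative, always earn $W^*$ if and only if $\varphi$ is convex.
- *A Guarantee without Regularity (Theorems 3 and 4):* In every market, some menu with common fee $p_0$ earns at least $W^*/2$. The constant is tight for this fee. Even the best common fee cannot guarantee more than $e/(e+1)\approx0.731$. We do not determine the exact constant for the best fee.
- *Incidence of Time Flexibility (Theorem 5):* For regular valuations and the benchmark tariff, rollover never hurts any user if and only if $\varphi$ is convex. If $\varphi$ is affine, it raises profit and total user payoff by the same percentage.

Section 2 reviews related work, and Section 3 gives the model. Section 4 studies exact optimality, Section 5 the guarantee, and Section 6 time flexibility. Section 7 gives an example, and Section 8 concludes. Proofs are in the appendices.

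## 2 Literature Review

The closest studies are [1] and [2]. The first optimizes many caps at a given fee and requires every type to subscribe. The second optimizes the fee for a single cap and finds that the optimal plan admits users by valuation alone. Our common-fee menus share this feature. Three-part tariffs have also been studied under other demand models [3], [4]. To our knowledge, no earlier work compares multi-cap plans with unrestricted mechanisms in the model of [1].

**Table 1. Comparison with the closest work.**

| Work | Multiple caps | Fee optimized | Compared with all mechanisms |
|---|---|---|---|
| [2] | No | Yes | No |
| [1] | Yes | No | No |
| This paper | Yes | Yes | Yes |

Several of our tools are classical. The benchmark prices each increment of service separately, as in [5]–[7]. Demands with constant cost pass-through were identified in [8]. Wang and Wright [9] showed that, for such demands, an affine platform fee reproduces third-degree price discrimination across goods of different scales. Theorem 1 is a counterpart of their result for data caps. Implementing a curved schedule by its tangent lines goes back to Laffont and Tirole [10]. Using an ex post signal to elicit private information is the idea of [11].

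Among approximation results, a uniform price earns half the profit of third-degree discrimination when segment profits are concave on a common support [12]. Guarantees for two-part tariffs, depending on cost elasticity and on the regularity of valuations, are given in [13]. Theorem 3 needs no shape condition on valuations or costs. Its randomized price is inspired by minimax-regret pricing [14], but it must also control upgrades on which the MNO loses money.

The role of curvature in consumer welfare is known for cost-based differential pricing [15] and for public information [16]. In particular, [16] shows that a convex virtual valuation makes information raise total consumer surplus. Theorem 5 concerns each individual user and the rollover rules of [1].

## 3 System Model

### 3.1 Data Mechanisms

Monthly demands $d$ are independent and identically distributed on a finite set of nonnegative integers, with mean $\bar d>0$. Caps come from a finite set $\mathcal Q$ containing $0$. A user with cap $Q$ and rollover balance $\tau$ has effective cap $Q+\tau$. The next month's balance depends on the data mechanism $\kappa$:

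- $\kappa=0$ (no rollover): the balance is $0$.
- $\kappa=1$ (cap consumed first): it is $[Q-d]^+$.
- $\kappa=2$ (rollover consumed first): it is $\min\{Q,[Q+\tau-d]^+\}$.

Let $A_\kappa(Q)=\mathbb E[d-Q-\tau]^+$ in steady state. The balances are ordered along every demand path, so $A_0\ge A_1\ge A_2$ (see also [1, Proposition 1]). We usually omit $\kappa$, and we call $x(Q)=\bar d-A(Q)$ the *covered usage*.

### 3.2 User Model

A user has type $(\theta,\beta)$, with $\theta\ge0$ and $\beta\in(0,1]$ independent. Write $\alpha=1-\beta$. As in [1], [2], $\beta$ does not depend on prices.

With cap $Q$, the user consumes $\alpha\bar d+\beta x(Q)$ on average. A plan $(Q,\Pi,\pi)$ has subscription fee $\Pi$ and overage fee $\pi$. It gives him the payoff

$$\theta\,[\alpha\bar d+\beta x(Q)]-\Pi-\pi\alpha A(Q).\tag{1}$$

Declining gives zero.

### 3.3 MNO's Contract Formulation

The MNO pays $c\ge0$ per unit consumed. It also pays a capacity cost $J(Q)$ per subscriber, with $J(0)=0$ and $J(Q)>0$ for $Q>0$. We assume $\mathbb E\theta<\infty$ and $\Pr(\theta>c)>0$. A *market* consists of all these primitives.

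A *menu* is a finite set of plans. It is a *common-fee menu* if all its plans have the same $\pi$. A general *mechanism* may randomize service and caps, and may base payments on realized usage. It must be incentive compatible and individually rational in expected payoffs. Ties are broken in the MNO's favor.

**Monopoly prices.** Let $F$ be the distribution of $\theta$, let $\bar\theta\le\infty$ be the top of its support, and write $\bar F(p)=\Pr(\theta\ge p)$. Define

$$r(t)=\max_p\,(p-t)\bar F(p).$$

For $c\le t<\bar\theta$, let $p(t)$ be the largest maximizer. For $t\ge\bar\theta$, set $p(t)=\bar\theta$. The function $p$ is nondecreasing. Put $p_0=p(c)$.

**Definition 1 (Regularity).** $F$ is *regular* if it has a density $f$ that is continuous and positive on $(0,\bar\theta)$, and $\varphi(\theta)=\theta-\bar F(\theta)/f(\theta)$ is below $c$ on $(0,p_0)$ and strictly increasing on $[p_0,\bar\theta)$.

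For regular $F$, the first-order condition $\varphi(p)=t$ shows that the maximizer is unique. Moreover, $p=\varphi^{-1}$ is a continuous increasing bijection from $[c,\bar\theta)$ onto $[p_0,\bar\theta)$.

**Upgrades.** Take the lower convex envelope of the points $(x(Q),J(Q))$, $Q\in\mathcal Q$. Let $0=Q_0,Q_1,\dots,Q_n$ be the caps at its vertices, and put $x_j=x(Q_j)$. *Upgrade* $j$ has size and unit cost

$$\Delta_j=x_j-x_{j-1},\qquad v_j=\frac{J(Q_j)-J(Q_{j-1})}{\Delta_j}.$$

Then $0<v_1<\dots<v_n$ and $\sum_j\Delta_j\le\bar d$.

## 4 Contract Optimality

### 4.1 The Benchmark

Let $W^*$ be the optimal profit of an MNO that observes $\beta$ but not $\theta$. No mechanism earns more when $\beta$ is private.

**Lemma 1 (Benchmark).** *We have*

$$W^*=\mathbb E\Big[\alpha\bar d\,r(c)+\beta\sum_{j=1}^n\Delta_j\,r(c+v_j/\beta)\Big].\tag{2}$$

*It is attained by the benchmark tariff, which offers cap $Q_k$ to a user with substitutability $\beta$ for the total expected payment*

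$$T_k(\beta)=\alpha\bar d\,p_0+\beta\sum_{j\le k}\Delta_j\,p(c+v_j/\beta).\tag{3}$$

*If $F$ is regular, then for each $\beta$, every optimal mechanism gives almost every $\theta$ the same expected consumption and payment as this tariff.*

The proof is in Appendix A. In effect, the MNO sells $\alpha\bar d$ units that need no capacity, followed by $\beta\Delta_j$ units of marginal cost $c+v_j/\beta$ for each $j$.

The benchmark is often attainable even when $\beta$ is private. If $\beta$ takes finitely many values and $A>0$ on $\mathcal Q$, quadratic overage charges earn $W^*$ (Appendix A). We now ask when linear charges suffice.

### 4.2 A Common Overage Fee

**Lemma 2 (Necessary Condition).** *Let $F$ be regular. Suppose that two values $\beta_1<\beta_2<1$ have positive probability and that $c+v_1/\beta_1<\bar\theta$. If a common-fee menu earns $W^*$, then its fee is $p_0$, and $[p(c+t)-p_0]/t$ takes the same value at $t=v_1/\beta_1$ and $t=v_1/\beta_2$.*

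Thus a common fee loses profit in every such market when $\varphi$ is strictly convex or strictly concave above $p_0$.

**Theorem 1 (Optimal Common-Fee Menu).** *Fix $c$ and a regular $F$. A common-fee menu earns $W^*$ in every market with this $c$ and $F$ if and only if $\varphi$ is affine on $[p_0,\bar\theta)$. In that case, with $\rho=1/\varphi'$, the menu*

$$\pi=p_0,\qquad \Pi(Q)=p_0\,[\bar d-A(Q)]+\rho\,J(Q),\qquad Q\in\mathcal Q,\tag{4}$$

*is optimal among all mechanisms.*

Both proofs are in Appendix B. An affine $\varphi$ means that the valuation has a generalized Pareto tail above $p_0$. The constant $\rho$ is the cost pass-through rate. It equals $1/2$ for uniform valuations and $1$ for exponential ones.

Menu (4) prices all expected usage at $p_0$ and adds a share $\rho$ of the capacity cost. A user accepts upgrade $j$ when $\theta\ge p_0+\rho v_j/\beta$. This is the threshold that an MNO observing $\beta$ would have chosen.

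### 4.3 Plan-Specific Overage Fees

**Theorem 2 (Plan-Specific Fees).** *Fix $c$ and a regular $F$. The following are equivalent.*

1. *$\varphi$ is convex on $[p_0,\bar\theta)$.*
2. *In every market with this $c$ and $F$, finitely many values of $\beta$, and $A>0$ on $\mathcal Q$, some menu with plan-specific, possibly negative, overage fees earns $W^*$.*

The proof is in Appendix B. It offers cap $Q_k$ to substitutability $\beta_i$ at the overage fee

$$\pi_{k,i}=p_0-\frac1{A(Q_k)}\sum_{j\le k}\Delta_j\,h(v_j/\beta_i),\qquad h(t)=p(c+t)-p_0-t\,p'(c+t)\ge0,\tag{5}$$

where $p'$ is the right derivative. For fixed $i$, larger caps therefore carry weakly lower fees. The fee becomes a rebate when the sum in (5) exceeds $p_0A(Q_k)$.

## 5 Profit Guarantee of a Common Fee

We now allow any $F$, including the finite type sets of [1].

### 5.1 Pricing the Upgrades

Choose markups $0\le y_1\le\dots\le y_n\le\infty$ and offer

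$$\pi=p_0,\qquad \Pi(Q_k)=\sum_{j\le k}\Delta_j(p_0+y_j),\tag{6}$$

omitting plans with infinite price. By (1), cap $Q_k$ gives the payoff

$$\alpha\bar d(\theta-p_0)+\sum_{j\le k}\Delta_j[\beta(\theta-p_0)-y_j].$$

So it is optimal to subscribe when $\theta\ge p_0$ and to take upgrade $j$ when $\theta\ge p_0+y_j/\beta$. Write $m=p_0-c$. These choices yield the profit

$$\bar d\,\mathbb E[\alpha]\,r(c)+\sum_j\Delta_j\Gamma(y_j,v_j),\qquad \Gamma(y,v)=\mathbb E\big[(\beta m+y-v)\bar F(p_0+y/\beta)\big],\tag{7}$$

where $\Gamma(\infty,v)=0$.

The margin $\beta m+y-v$ can be negative. A user with poor Wi-Fi who upgrades stops paying overage, and the MNO may lose more than the upgrade brings in. The next lemma controls this loss.

**Lemma 3 (One Upgrade).** *For every $v>0$ there is $y\in[0,\infty]$ such that*

$$\mathbb E[\alpha]\,r(c)+\Gamma(y,v)\ \ge\ \tfrac12\,\mathbb E\big[\alpha\,r(c)+\beta\,r(c+v/\beta)\big].$$

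**Proof Sketch.** We draw a random substitutability $s$ and use the markup that would be ideal for $s$. Its density is chosen so that all users above a critical substitutability $b$ yield the same lower bound on profit. Users below $b$ may upgrade at a loss, but the expected loss is at most half of their base profit. Appendix C gives the full proof.

**Theorem 3 (One-Half Guarantee).** *In every market, some menu of the form (6) earns at least $W^*/2$. With $K$ valuations, $M$ substitutabilities, and $A$ tabulated, such a menu can be computed in $O(KM\log(KM)+KM|\mathcal Q|)$ arithmetic operations.*

The proof is in Appendix C. The markups can be optimized one at a time, so no dynamic program is needed. No user with $\theta<p_0$ consumes data under (6), so nobody pays more for a unit of overage than it is worth to him.

### 5.2 Limits of the Guarantee

**Theorem 4 (Upper Bounds).** *Let $\eta>0$.*

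1. *There is a market in which every menu with common fee $p_0$ earns at most $\frac12+\eta$ times the profit of a menu with another common fee, and hence at most $(\frac12+\eta)W^*$.*
2. *There is a market in which every common-fee menu earns at most $(\frac e{e+1}+\eta)W^*$, while two plans with different overage fees, one of them negative, earn $W^*$.*

The proof is in Appendix D.

## 6 Impact of Time Flexibility

Under the benchmark tariff, a user's payoff is

$$U(\theta,\beta)=\alpha\bar d\,[\theta-p_0]^++\beta\sum_j\Delta_j\,[\theta-p(c+v_j/\beta)]^+.\tag{8}$$

A change of data mechanism changes the upgrades $(\Delta_j,v_j)$, and the MNO reprices accordingly.

**Theorem 5 (Who Gains from Rollover).** *Fix $c$ and a regular $F$. The profit $W^*$ is nondecreasing in $\kappa$. Moreover:*

1. *If $\varphi$ is convex on $[p_0,\bar\theta)$, then $U(\theta,\beta)$ is nondecreasing in $\kappa$ for every type in every market.*
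2. *If $\varphi$ is affine there, then $\mathbb E[U]=\rho W^*$ for every $\kappa$.*
3. *If $\varphi$ is not convex there, then in some market both rollover mechanisms make a positive mass of users strictly worse off than $\kappa=0$. This market has a single value of $\beta$, so a common-fee menu earns $W^*$ in it.*

The proof is in Appendix E. Rollover can make a small cap more attractive without improving an unlimited one. It then spreads out the unit costs $v_j$. A user who buys every upgrade pays a sum of monopoly prices, and this sum rises under the spread where $p$ is convex.

For example, the gamma density $\theta e^{-\theta}$ has $\varphi(\theta)=\theta-1-1/\theta$, which is strictly concave. Part 3 applies to it.

## 7 Numerical Illustration

Let $\theta$ be uniform on $[0,60]$, with $c=0$ and $J(Q)=9Q$. Let $d\in\{0,3\}$ and $\beta\in\{0.6,1\}$ each take their two values with equal probability, and let $\mathcal Q=\{0,1,3\}$. Then $p_0=30$, $\rho=1/2$, and $r(t)=(60-t)^2/240$. Equations (2) and (4) give Table 2.

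**Table 2. Optimal menus. In both, $\pi=30$ and $\Pi(0)=0$.**

| Mechanism | $x(1)$ | $\Pi(1)$ | $\Pi(3)$ | Profit | Users' payoff |
|---|---|---|---|---|---|
| $\kappa=0$ | 0.50 | 19.5 | 58.5 | 11.7 | 5.85 |
| $\kappa=1,2$ | 0.75 | 27.0 | 58.5 | 12.0 | 6.00 |

Rollover raises the subscription fee of the small cap, yet no user loses. Profit and total user payoff both grow by about $2.6\%$.

## 8 Conclusion and Future Works

With independent characteristics and voluntary subscription, a common overage fee at the monopoly price always supports a menu earning half the optimal profit. For regular valuations, the curvature of the virtual valuation decides the rest. An affine one makes the common fee exactly optimal, and a convex one ensures that rollover hurts no user of the benchmark tariff.

Two questions remain open.

- The worst-case ratio for the best common fee lies in $[1/2,\ e/(e+1)]$, and its exact value is unknown.
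- Our proofs use the independence of $\theta$ and $\beta$. Correlated types, and substitution that responds to the fee, need other arguments.

## References

[1] Z. Wang, L. Gao, and J. Huang, "Multi-cap optimization for wireless data plans with time flexibility," arXiv:1905.05922, 2019.

[2] Z. Wang, L. Gao, and J. Huang, "Exploring time flexibility in wireless data plans," arXiv:1808.10569, 2018.

[3] A. Bagh and H. K. Bhargava, "How to price discriminate when tariff size matters," *Marketing Science*, 2013.

[4] G. Fibich, R. Klein, O. Koenigsberg, and E. Muller, "Optimal three-part tariff plans," *Operations Research*, 2017.

[5] M. Mussa and S. Rosen, "Monopoly and product quality," *J. Economic Theory*, 1978.

[6] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[7] R. Wilson, *Nonlinear Pricing*, Oxford University Press, 1993.

[8] J. Bulow and P. Pfleiderer, "A note on the effect of cost changes on prices," *J. Political Economy*, 1983.

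[9] Z. Wang and J. Wright, "Ad valorem platform fees, indirect taxes, and efficient price discrimination," *RAND J. Economics*, 2017.

[10] J.-J. Laffont and J. Tirole, "Using cost observation to regulate firms," *J. Political Economy*, 1986.

[11] M. Riordan and D. Sappington, "Optimal contracts with public ex post information," *J. Economic Theory*, 1988.

[12] D. Bergemann, F. Castro, and G. Weintraub, "Third-degree price discrimination versus uniform pricing," *Games and Economic Behavior*, 2022.

[13] D. Bergemann, Y. Cai, J. Wu, and K. Zabarnyi, "The near-optimality of two-part tariffs for nonlinear pricing," Cowles Foundation Discussion Paper 2534, 2026.

[14] D. Bergemann and K. Schlag, "Pricing without priors," *J. European Economic Association*, 2008.

[15] Y. Chen and M. Schwartz, "Differential pricing when costs differ: A welfare analysis," *RAND J. Economics*, 2015.

[16] K. Kuwahara, "When public information helps consumers," arXiv:2601.04942, 2026.

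## Appendix A

**Proof of Lemma 1.** Fix $\beta$. Define a convex piecewise linear function $C$ on $[0,\alpha\bar d+\beta x_n]$ with $C(0)=0$. It has slope $c$ on a first segment of length $\alpha\bar d$, and then slope $c+v_j/\beta$ on a segment of length $\beta\Delta_j$ for each $j$. The consumption and cost of every cap, and of declining, lie on or above its graph. By Jensen's inequality, expected consumption $z$ costs at least $C(z)$.

*Upper bound.* Let a mechanism give expected consumption $z(\theta)$ for expected payment $P(\theta)$. For $s\ge0$ put

$$u(s)=\max\Big\{0,\ \sup_{\theta'}\,[s\,z(\theta')-P(\theta')]\Big\}.$$

This function is convex and nondecreasing. On the support of $F$, the incentive constraints give $u(\theta)=\theta z(\theta)-P(\theta)$, with $z(\theta)$ a subgradient.

Let $\vartheta(w)=\inf\{\theta:z(\theta)>w\}$ for $w>0$. If $\vartheta(w)<s$, monotonicity of subgradients gives $u'(s)>w$. Hence $u'(s)\ge|\{w:\vartheta(w)<s\}|$ for almost every $s$. Since $u(0)\ge0$, integration gives

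$$u(\theta)\ge\int[\theta-\vartheta(w)]^+\,dw\ge\int_0^{z(\theta)}[\theta-\vartheta(w)]\,dw.$$

Therefore $P(\theta)\le\int_0^{z(\theta)}\vartheta(w)\,dw$. As $\Pr(z(\theta)>w)\le\bar F(\vartheta(w))$, the profit is at most

$$\int[\vartheta(w)-C'(w)]\Pr(z(\theta)>w)\,dw\le\int r(C'(w))\,dw.\tag{9}$$

The right side is the bracket in (2).

*Attainment.* Under (3), cap $Q_k$ gives the payoff

$$\alpha\bar d(\theta-p_0)+\beta\sum_{j\le k}\Delta_j[\theta-p(c+v_j/\beta)].$$

These prices are nondecreasing along the segments. So it is a best response to buy exactly those segments whose price is at most $\theta$ and whose marginal cost is below $\bar\theta$. This yields (2).

*Uniqueness.* Let $F$ be regular and the mechanism optimal, so that (9) holds with equality. For almost every $w$ with $C'(w)<\bar\theta$, uniqueness of the monopoly price forces $\vartheta(w)=p(C'(w))$ and $\Pr(z>w)=\bar F(\vartheta(w))$. For almost every other $w$, equality forces $\Pr(z>w)=0$. This determines $z(\theta)$ almost everywhere. The payment bound must also be tight almost everywhere, which determines $P(\theta)$. ∎

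**Attainment with private $\beta$.** Suppose that $\beta$ takes finitely many values $\beta_i$ and that $A>0$ on $\mathcal Q$. For cap $Q_k$, let $O=[d-Q_k-\tau]^+$ and $\xi=\alpha_i\mathbb E[O^2]/\mathbb E[O]$. Let plan $(k,i)$ charge, for realized overage $o$,

$$T_k(\beta_i)+\lambda\big[(o-\xi)^2-\mathbb E(\alpha_iO-\xi)^2\big].$$

A user with substitutability $\beta$ has $o=\alpha O$. His expected payment is thus $T_k(\beta_i)+\lambda\mathbb E[O^2](\beta-\beta_i)^2$. For large $\lambda$, his cheapest plan with cap $Q_k$ costs $T_k(\beta)$, and the MNO earns $W^*$.

## Appendix B

**Proof of Lemma 2.** The menu must be optimal for both $\beta_1$ and $\beta_2$. Since $p$ is strictly increasing on $[c,\bar\theta)$, Lemma 1 applies as follows. For $k\in\{0,1\}$ and $i\in\{1,2\}$, a positive mass of users with substitutability $\beta_i$ buy covered usage $x_k$ and pay $T_k(\beta_i)$.

Among plans with covered usage $x_k$, all users prefer the lowest subscription fee, say $\Pi_k$. Hence

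$$\Pi_k+\pi\alpha_i(\bar d-x_k)=T_k(\beta_i).$$

For $k=0$, the two equations give $\pi=p_0$ and $\Pi_0=0$. For $k=1$, they then give

$$\Pi_1/\Delta_1-p_0=\beta_i[p(c+v_1/\beta_i)-p_0],\qquad i=1,2.$$

Dividing by $v_1$ proves the claim. ∎

Below, a *test market* has $\kappa=0$, $d\equiv2$, $\mathcal Q=\{0,1\}$, and $J(1)=v$. It has one upgrade, with $\Delta_1=1$ and $v_1=v$, and $A>0$ on $\mathcal Q$.

**Proof of Theorem 1.** *Necessity.* Take $0<t_2<t_1<\bar\theta-c$ and $0<v<t_2$. Apply Lemma 2 to the test market with $\beta_i=v/t_i$. It shows that $[p(c+t)-p_0]/t$ is constant on $(0,\bar\theta-c)$. So $p$ is affine, and so is its inverse $\varphi$.

*Sufficiency.* Under (4), the payoff from cap $Q$ is

$$(\theta-p_0)[\alpha\bar d+\beta x(Q)]-\rho J(Q).$$

Users with $\theta<p_0$ consume nothing. A user with $\theta>p_0$ subscribes and maximizes $\beta(\theta-p_0)x(Q)/\rho-J(Q)$. For almost every $\theta$, he selects the vertex containing exactly the upgrades with $\theta>p_0+\rho v_j/\beta$.

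This threshold equals $p(c+v_j/\beta)$ if $c+v_j/\beta<\bar\theta$, and it is at least $\bar\theta$ otherwise. His choice and his payment therefore agree with (3). ∎

**Proof of Theorem 2.** *1 implies 2.* The function $p$ is concave on $[c,\bar\theta)$. It remains concave after its extension by the constant $\bar\theta$. With $t=v_j/\beta_i$, its tangent at $c+t$ gives

$$\beta\,p(c+v_j/\beta)\le\beta\,[p_0+h(t)]+v_j\,p'(c+t)\qquad\text{for all }\beta>0,$$

with equality at $\beta=\beta_i$.

Substituting these bounds into (3) gives an affine function of $\beta$ that dominates $T_k$ and equals it at $\beta_i$. Since $A(Q_k)>0$, this function can be written as $\Pi_{k,i}+\pi_{k,i}\alpha A(Q_k)$, with $\pi_{k,i}$ as in (5). Offer all the plans $(Q_k,\Pi_{k,i},\pi_{k,i})$. Every user's cheapest plan with cap $Q_k$ then costs $T_k(\beta)$, so the menu earns $W^*$.

*2 implies 1.* Take $0<t_3<t_2<t_1<\bar\theta-c$ and $0<v<t_3$. Use the test market with $\beta_i=v/t_i$. By Lemma 1, the cheapest plan with cap $1$ costs $T_1(\beta_i)$ to substitutability $\beta_i$.

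This cheapest cost is a minimum of affine functions of $\beta$, so it is concave. Write $\beta_2=\lambda\beta_1+(1-\lambda)\beta_3$. Cancelling the affine term $\alpha\bar dp_0$ gives

$$\beta_2\,p(c+t_2)\ge\lambda\beta_1\,p(c+t_1)+(1-\lambda)\beta_3\,p(c+t_3).$$

With $\lambda'=\lambda\beta_1/\beta_2$, we have $t_2=\lambda't_1+(1-\lambda')t_3$. Dividing by $\beta_2$ thus gives the concavity inequality for $p$. By continuity, $p$ is concave on $[c,\bar\theta)$, and $\varphi$ is convex. ∎

## Appendix C

**Proof of Lemma 3.** Put $r_0=r(c)=m\bar F(p_0)>0$. For $s\in[0,1]$ define

$$G(s)=\frac1{r_0}\sup_{p\ge c}\,[s(p-c)-v]\,\bar F(p).$$

Then $G(0)=0$, and $G(s)=s\,r(c+v/s)/r_0$ for $s>0$. As a supremum of affine functions with slopes in $[0,1]$, $G$ is convex, nondecreasing, and 1-Lipschitz.

If $G(1)=0$, take $y=\infty$. Otherwise there is a unique $b\in(0,1)$ with $G(b)=1-b$. Call this common value $g$. Then

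$$g\le G(s)\le g+(s-b)\le2g\qquad\text{for }s\in[b,1].\tag{10}$$

*Step 1: candidate markups.* For $s\in[b,1]$ let

$$p_s=p(c+v/s),\qquad y_s=s(p_s-p_0)\ge0,\qquad \delta(s)=\frac{m\bar F(p_s)}{r_0}\in(0,1].$$

The function $\delta$ is monotone, hence measurable. The price $p_s$ attains the supremum defining $G(s)$. So wherever $G$ is differentiable,

$$\delta(s)\le(p_s-c)\bar F(p_s)/r_0=G'(s).\tag{11}$$

The normalized profit of markup $y_s$ on substitutability $\beta$ is

$$H(\beta,s)=(\beta m+y_s-v)\,\bar F(p_0+y_s/\beta)/r_0.$$

Since $\beta m+y_s-v=s(p_s-c)-v+(\beta-s)m$, we can write

$$H(\beta,s)=\ell(\beta,s)\,\frac{\bar F(p_0+y_s/\beta)}{\bar F(p_s)},\qquad \ell(\beta,s)=G(s)+(\beta-s)\delta(s).$$

The fraction is at least $1$ if $\beta\ge s$, and lies in $[0,1]$ if $\beta<s$. For $\beta\ge b$ we also have $\ell(\beta,s)\ge g-(1-b)=0$. Consequently,

$$H(\beta,s)\ge\begin{cases}\ell(\beta,s),& b\le s\le\beta,\\ 0,& b\le\beta<s,\\ -(b-\beta)\delta(s),&\beta<b.\end{cases}\tag{12}$$

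The last case uses $\ell(\beta,s)=\ell(b,s)-(b-\beta)\delta(s)$ and $\ell(b,s)\ge0$.

*Step 2: the random markup.* On $[b,1]$ define

$$I(s)=\int_b^s\frac{\delta(u)}{G(u)}\,du,\qquad \mu(s)=\frac{e^{-I(s)}}{G(s)},\qquad N(s)=\int_b^s\delta(u)\mu(u)\,du=1-e^{-I(s)}.$$

By (10), $\int_b^1\mu\le(1-b)/g=1$. By (10) and (11), $I(1)\le\ln(G(1)/g)\le\ln2$, and so $N(1)\le1/2$.

Draw $s$ with density $\mu$ and use $y_s$. With the remaining probability, use $y=\infty$. It suffices to show that, for every $\beta$,

$$\alpha+\int_b^1H(\beta,s)\mu(s)\,ds\ \ge\ \tfrac12[\alpha+G(\beta)].\tag{13}$$

Indeed, multiplying by $r_0$ and averaging over $\beta$ shows that the random markup satisfies the lemma in expectation. Some realization then satisfies it too.

*Step 3: the case $\beta\ge b$.* By (12) and Fubini's theorem,

$$\int_b^1H\mu\,ds\ge\int_b^\beta\big[G(s)+(\beta-s)\delta(s)\big]\mu(s)\,ds=\int_b^\beta\big[e^{-I(s)}+N(s)\big]\,ds=\beta-b.$$

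So the left side of (13) is at least $1-b=g$. By (10), $\alpha+G(\beta)\le2g$, which proves (13).

*Step 4: the case $\beta<b$.* Here $b-\beta=\alpha-g$. By (12) and $N(1)\le1/2$, the left side of (13) is at least

$$\alpha-\tfrac12(b-\beta)=\tfrac12(\alpha+g)\ge\tfrac12[\alpha+G(\beta)].$$

This proves (13) in both cases. ∎

**Proof of Theorem 3.** Let $Y$ be a finite set containing $\infty$ and, for each $v_j$, a markup supplied by Lemma 3. Let $y_j$ be the largest maximizer of $\Gamma(\cdot,v_j)$ on $Y$. It also satisfies the inequality of Lemma 3.

We check that these markups are ordered. The function $B(y)=\mathbb E\,\bar F(p_0+y/\beta)$, with $B(\infty)=0$, is nonincreasing. For $y\in Y$ with $y<y_j$,

$$\Gamma(y_j,v_{j+1})-\Gamma(y,v_{j+1})=\Gamma(y_j,v_j)-\Gamma(y,v_j)+(v_{j+1}-v_j)[B(y)-B(y_j)]\ge0.$$

Hence $y_{j+1}\ge y_j$, and (6) is a valid menu. Its profit is at least (7), which equals

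$$(\bar d-x_n)\,\mathbb E[\alpha]\,r(c)+\sum_j\Delta_j\big[\mathbb E[\alpha]\,r(c)+\Gamma(y_j,v_j)\big].$$

By Lemma 3 and (2), this is at least $W^*/2$.

For finite type sets, take $Y$ to consist of $\infty$ and all values $\beta(\theta-p_0)\ge0$. Raising any markup to the next element of $Y$ keeps the same buyers and does not lower $\Gamma$. So this $Y$ contains a global maximizer for every $v_j$.

Sort $Y$ and compute suffix sums of the type probabilities, with and without the weight $\beta$. Each value of $\Gamma$ then takes constant time, so each $y_j$ takes $O(KM)$ time. The convex envelope takes $O(|\mathcal Q|)$ time, because $x(Q)$ is nondecreasing in $Q$. ∎

## Appendix D

**Proof of Theorem 4.** Both markets have $c=0$, $\kappa=0$, and two caps. In a common-fee menu, only the cheapest plan for each cap matters. Denote the two subscription fees by $\Pi_0$ and $\Pi_1$, with $\infty$ for an absent plan. Let $\varepsilon>0$ be small.

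*Part 1.* Take $d\equiv1$, $\mathcal Q=\{0,1\}$, and $J(1)=1-\varepsilon^2$. Let $\theta$ be uniform on $[1,1+\varepsilon^3]$, so that the unique monopoly price is $p_0=1$. Let $\beta=1-\varepsilon$ with probability $\varepsilon$, and $\beta=1$ otherwise.

Consider first the menu with $\pi=1-\varepsilon$, $\Pi_0=0$, and $\Pi_1=1$. Users with $\beta=1$ take cap $1$. The others take cap $0$, since $\varepsilon(\theta-1+\varepsilon)\ge\varepsilon^2>\theta-1$. The profit is $2\varepsilon^2(1-\varepsilon)$.

Now consider any menu with $\pi=1$. Put $\sigma=[-\Pi_0]^+$ and $q=\bar F(\Pi_1+\sigma)$. A fraction $q$ of the users with $\beta=1$ take cap $1$. For the other users, the best alternative to cap $1$ is worth at most $\sigma+\varepsilon^4$. So at least a fraction $q-\varepsilon$ of them take cap $1$.

By individual rationality, a buyer of cap $1$ yields at most $\varepsilon^2+\varepsilon^3$. A buyer of cap $0$ yields at most $0$ if $\beta=1$, and at most $\varepsilon(1+\varepsilon^3)$ otherwise. The profit is therefore at most

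$$(q+\varepsilon)(\varepsilon^2+\varepsilon^3)+\varepsilon^2(1-q+\varepsilon)(1+\varepsilon^3)\le\varepsilon^2(1+\varepsilon)(1+2\varepsilon).$$

The ratio of this bound to $2\varepsilon^2(1-\varepsilon)$ tends to $1/2$.

*Part 2.* Let $1/\varepsilon$ be an integer. Take $d\equiv1/\varepsilon$ and caps $0$ and $1/\varepsilon-1$, and rescale data so that $\bar d=1$. The large cap then has $A=\varepsilon$ and $\Delta=1-\varepsilon$. Let its capacity cost be $\varepsilon$.

Put $\gamma=(e-2)/(e-1)$. Let $\theta=1$ ("high") with probability $\gamma\varepsilon$, and $\theta=\varepsilon$ ("low") otherwise. Let $\beta\in[1/e,1]$ satisfy $\Pr(\beta\ge s)=1/(es)$ on that interval. Then:

- $\mathbb E\beta=2/e$ and $\mathbb E\alpha=\gamma(1-1/e)$;
- $s\Pr(\beta\ge s)\le1/e$ for all real $s$;
- $\beta$ has density at most $e$, apart from its atom at $1$.

Here $r(0)=\varepsilon$, and (2) gives

$$W^*=\varepsilon\,\mathbb E\alpha+\gamma\varepsilon(\Delta\,\mathbb E\beta-\varepsilon)=\gamma\varepsilon(1+1/e)-O(\varepsilon^2).$$

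The tariff (3) is $T_0=\alpha\varepsilon$ and $T_1=\Delta+\alpha(\varepsilon-\Delta)$. Both are affine in $\alpha$. So two plans, with overage fees $\varepsilon$ and $(\varepsilon-\Delta)/\varepsilon$, earn $W^*$.

Now fix a common-fee menu. High users yield at most $\gamma\varepsilon$ in total. A low user pays at most $\varepsilon$, so he yields no positive profit on the large cap. On cap $0$ he yields $\Pi_0+\pi\alpha\le\varepsilon\alpha$. There are three cases.

- *Case $|\pi|>\sqrt\varepsilon$.* A low user is profitable only if $0<\Pi_0+\pi\alpha\le\varepsilon\alpha$. This requires $\alpha>0$ and confines $\alpha$ to an interval of length at most $\sqrt\varepsilon$. The total profit is at most $\varepsilon(\gamma+e\sqrt\varepsilon)$.

- *Case $|\pi|\le\sqrt\varepsilon$ and $\Pi_0>2\sqrt\varepsilon$.* No low user takes cap $0$. The total profit is at most $\gamma\varepsilon$.

- *Case $|\pi|\le\sqrt\varepsilon$ and $\Pi_0\le2\sqrt\varepsilon$.* Cap $0$ costs any user at most $3\sqrt\varepsilon$. A high user who prefers the large cap thus pays at most $\beta+3\sqrt\varepsilon$ for it. His payment is within $\sqrt\varepsilon$ of $\Pi_1$, so $\beta\ge\Pi_1-4\sqrt\varepsilon$. The average payment of a high user is therefore at most
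$$[\Pi_1+\sqrt\varepsilon]^+\Pr(\beta\ge\Pi_1-4\sqrt\varepsilon)+3\sqrt\varepsilon\le1/e+8\sqrt\varepsilon.$$
The total profit is at most $\varepsilon(\mathbb E\alpha+\gamma/e+8\sqrt\varepsilon)=\varepsilon(\gamma+8\sqrt\varepsilon)$.

In every case the profit is at most $[e/(e+1)+O(\sqrt\varepsilon)]\,W^*$. ∎

## Appendix E

**Proof of Theorem 5.** Let $\psi$ be convex and nonincreasing on $(0,\infty)$, with limit $0$ at infinity. Then $\psi(v)=\int[s-v]^+\nu(ds)$ for the nonnegative measure $\nu=\psi''$. By the definition of the upgrades,

$$\sum_j\Delta_j\psi(v_j)=\int\sum_j\Delta_j[s-v_j]^+\,\nu(ds)=\int\max_{Q\in\mathcal Q}\,[s\,x(Q)-J(Q)]\,\nu(ds).\tag{14}$$

The right side is nondecreasing in $\kappa$, because each $x(Q)$ is. Taking $\psi(v)=\beta\,r(c+v/\beta)$ proves the claim about $W^*$.

*Part 1.* Here $p$ is concave and nondecreasing, with limit $\bar\theta$. So $\psi(v)=\beta[\theta-p(c+v/\beta)]^+$ meets the conditions above. Apply (14) to (8).

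*Part 2.* On $[c,\bar\theta)$, the envelope theorem gives $r'(t)=-\bar F(p(t))$. The derivative of $\mathbb E[\theta-p(t)]^+$ is $-\rho\bar F(p(t))$. Both functions vanish as $t\to\bar\theta$, so $\mathbb E[\theta-p(t)]^+=\rho\,r(t)$ for all $t\ge c$. Comparing (8) with (2) proves the claim.

*Part 3.* The continuous function $t\mapsto p(c+t)$ is not concave on $(0,\bar\theta-c)$. Concavity is a local property, so midpoint concavity fails on some short interval. Thus there are $0<t_1<t_2<\bar\theta-c$, with $t_2\le2t_1$ and midpoint $\bar t$, such that

$$p(c+t_1)+p(c+t_2)>2p(c+\bar t).\tag{15}$$

Fix any single value of $\beta$. Let $d\in\{0,3\}$ with equal probabilities, and take

$$\mathcal Q=\{0,1,3\},\qquad J(1)=\tfrac34\beta t_1,\qquad J(3)=\tfrac32\beta\bar t.$$

Under every mechanism, $x(3)=3/2$.

For $\kappa=0$, we have $x(1)=1/2$. Since $\frac32t_1\ge\bar t$, cap $1$ is not a vertex of the envelope. There is one upgrade, of size $3/2$ and unit cost $\beta\bar t$.

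For $\kappa\in\{1,2\}$ and cap $1$, the balance is $1$ after a month with $d=0$ and $0$ after a month with $d=3$. Hence $x(1)=3/4$. There are two upgrades, each of size $3/4$, with unit costs $\beta t_1$ and $\beta t_2$.

By (8), rollover changes the payoff of every user with $\theta>p(c+t_2)$ by

$$\tfrac34\beta\,\big[2p(c+\bar t)-p(c+t_1)-p(c+t_2)\big].$$

This is negative by (15), and these users have positive mass. Finally, with a single value of $\beta$, any common fee $\pi$ implements (3) through $\Pi(Q_k)=T_k(\beta)-\pi\alpha A(Q_k)$. ∎
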